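\documentclass[12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[Uniform expansions for censored kernel estimators]{Kernel estimators for censored heavy-tailed data: uniform expansions without second-order assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{extreme value index; random censoring; trimming; threshold selection}

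\begin{document}

\begin{abstract}
We study the kernel estimators of the extreme value index that Bladt, Albrecher and Beirlant introduced for right-censored Pareto-type data. Their asymptotic expansion concerns one deterministic number $k$ of top observations in the Hall--Welsh model. We prove an expansion that needs no second-order assumption and is uniform over intermediate values of $k$ and of the trimming level. It gives a necessary and sufficient condition for the usual normal limit. We identify the bias under a general second-order condition, and show that the earlier expansion holds throughout the Hall--Welsh model if and only if the kernel, assumed smooth, vanishes at one. Finally, we find the limit law of the estimators when $k$ is selected through the empirical variance of the trimmed statistics. This choice attains the optimal rate, but the limit is not normal.
\end{abstract}

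\maketitle

\section{Introduction}

Insurance claims that are still open at the time of analysis are often among the largest in a portfolio, so tail estimators have to allow for right-censoring. The first such estimators are due to \cite{bgdf} and \cite{efg}. Versions built on the Kaplan--Meier estimator were developed by \cite{ww} and \cite{bww}. We work in the Pareto-type model used in these papers. The variables of interest $X_1,\dots,X_n$ and the censoring variables $C_1,\dots,C_n$ are independent positive i.i.d.\ samples with continuous distribution functions
\begin{equation}\label{model}
F(x)=1-x^{-1/\xi}\ell(x),\qquad G(x)=1-x^{-1/\xi_c}\ell_c(x),\qquad \xi,\xi_c>0,
\end{equation}
where $\ell$ and $\ell_c$ vary slowly. The data are $Z_i=\min\{X_i,C_i\}$ and $e_i=1\{X_i\le C_i\}$. The distribution function $H$ of $Z_i$ has index $\xi_z=\xi\xi_c/(\xi+\xi_c)$, and $p=\xi_z/\xi\in(0,1)$ is the limiting share of uncensored values in the tail.

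Let $Z_{1,n}<\dots<Z_{n,n}$ be the order statistics, $e_{i,n}$ their indicators, and
\[
H_k^Z=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}},\qquad p_k=\frac1k\sum_{i=1}^k e_{n-i+1,n}.
\]
\cite{bab21} embedded the adapted Hill estimator $H_k=H_k^Z/p_k$ in the family
\[
H_k^{\K}=\frac1k\sum_{i=1}^k\K\Big(\frac i{k+1},p_k\Big)\frac{\log(Z_{n-i+1,n}/Z_{n-k,n})}{\log((k+1)/i)},\qquad \int_0^1\K(u,q)\dd u=\frac1q,
\]
a censored counterpart of the estimators of \cite{cdm}. Their main result, Theorem 3.1, assumes the model of \cite{hw},
\begin{equation}\label{HW}
\frac{\ell(x)}{\ell(\infty)}=1+Dx^{-\beta}(1+o(1)),\qquad \frac{\ell_c(x)}{\ell_c(\infty)}=1+D_cx^{-\beta_c}(1+o(1)),
\end{equation}
with $\beta,\beta_c>0$. For a deterministic intermediate sequence $k$, that is $k\to\infty$ and $k/n\to0$, it states that
\begin{equation}\label{old}
H_k^{\K}-\xi=-\frac{\xi_z\sqrt{p(1-p)}}{p^2}\frac N{\sqrt k}+\Big(\xi_z\sum_{j=1}^kw_{j,k}E_j-\xi\Big)+(\mu+o_p(1))A_k .
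\end{equation}
Here $N$ is standard normal, the $E_j$ are independent standard exponentials, the weights $w_{j,k}$ and the constant $\mu$ are explicit, and $A_k$ is a multiple of $(k/n)^{\xi_z\min(\beta,\beta_c)}$. The same paper chooses $k$ from the data, by a trimming method taken from \cite{bab20}. The expansion says nothing about the estimator at that choice.

Limit theorems in this area are mostly of the same kind. \cite{bmn} treat $H_k$ under general second-order regular variation. \cite{ns}, \cite{gnm} and \cite{ngm} treat weighted Kaplan--Meier and Nelson--Aalen estimators, for one sequence $k$ and under second-order conditions. \cite{bo} prove functional limit theorems for the tail product-limit estimator at a given $k$, and examine selection rules by simulation. Second-order conditions can be avoided by centring at a function of the random threshold. This idea is classical for the Hill estimator \citep{cm}, and \cite{br} use it for Kaplan--Meier integrals at a given $k$. We borrow it here. For complete data, approximations of the Hill estimator that are uniform in $k$ go back at least to \cite{kr}.

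In this paper we strengthen \eqref{old} in several ways. After setting up the notation in Section~\ref{s2}, we prove in Section~\ref{s3} an expansion that is uniform in $k$ and in the amount of trimming (Theorem~\ref{main}). For kernels with $\K(1,\cdot)\equiv0$, which include that of $H_k$ and all the averaged kernels of \cite{bab21}, it holds for every pair $F,G$ in \eqref{model}. No densities and no rates of convergence are assumed. We then recover \eqref{old}, uniformly and under a general second-order condition, and show that it can fail under \eqref{HW} whenever $\K(1,p)\ne0$ (Theorem~\ref{second}). In Section~\ref{s4} the uniformity is used to find the limit law of the selected $k$ and of the estimators evaluated there (Theorem~\ref{select}).

\section{Trimmed estimators and their centring}\label{s2}

\subsection{Kernels and trimming}
For $1\le i\le b\le k$ write $v_i=i/(b+1)$, $y_{i,k}=\log((k+1)/i)$ and
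\[
\LL_{b,k}^q[x_i]=\frac1b\sum_{i=1}^b\K(v_i,q)\frac{x_i}{y_{i,k}} .
\]
Note that $y_{i,k}\ge y_{i,b}\ge1-v_i$. Keeping only the $b$ largest excesses gives the trimmed estimator
\[
H_{b,k}^{\K}=\LL_{b,k}^{p_k}\big[\log(Z_{n-i+1,n}/Z_{n-k,n})\big].
\]
\cite{bab21} divide by $b+1$; we divide by $b$ so that $H_{k,k}^\K=H_k^\K$.

The letter $C$ denotes constants that may change from line to line. Throughout we assume that, for a compact interval $I$ with $p$ in its interior, $\K$ is twice continuously differentiable on $(0,1]\times I$ and
\begin{equation}\label{K}
|\K(u,q)|+u|\partial_u\K(u,q)|+\frac{|\partial_q\K(u,q)|}{1+\log(1/u)}\le Cu^{\alpha(q)-1},
\end{equation}
with $\alpha:I\to(0,1)$ continuous. Fix $0<\alpha_0<\min_I\alpha$. Then $\K$, $u\partial_u\K$ and $\partial_q\K$ are all $O(u^{\alpha_0-1})$, and comparing the sum with the integral gives
\begin{equation}\label{riem}
\vartheta_b:=\frac1b\sum_{i=1}^b\K(v_i,p)-\frac1p=O(b^{-\alpha_0}).
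\end{equation}
We speak of the \emph{regular case} if $\alpha(p)>1/2$ and of the \emph{singular case} if $\alpha(p)<1/2$. Shrinking $I$, we then take $\alpha_0>1/2$, respectively $\max_I\alpha<1/2$.

The three kernels of \cite{bab21} are
\[
\K_0(u,q)=\frac{\log(1/u)}q,\qquad \K_1(u,q)=u^{q-1},\qquad \K_2(u,q)=\frac{u^{q-1}-1}{1-q}.
\]
The first gives $H_k$ and is regular for every $p$. The other two satisfy \eqref{K} with $\alpha(q)=q$. Averaging over $b$ turns $\K$ into $\int_u^1\K(v,q)\dd v/v$, and in particular $\K_1$ into $\K_2$. This operation preserves \eqref{K} and always produces a kernel that vanishes at $u=1$.

\subsection{The exponential scale}
Let $g(y)=\log H^{\leftarrow}(1-\ee^{-y})$. Let $T_1>\dots>T_n$ be the ordered values of $-\log(1-H(Z_i))$, and put $T_{n+1}=0$. Almost surely $\log Z_{n-i+1,n}=g(T_i)$. By the R\'enyi representation the $E_j=j(T_j-T_{j+1})$ are independent standard exponentials. We set
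\[
\Sigma_k=\sum_{j=1}^k(E_j-1),\qquad \Delta_{i,k}=T_i-T_{k+1}-y_{i,k}=\sum_{j=i}^k\Big(\frac{E_j}j-\log\frac{j+1}j\Big).
\]
The departure from the exact Pareto model is carried by
\[
f(y)=g(y)-\xi_zy=\xi_z\log(\ell\ell_c)(\ee^{g(y)}),\qquad \phi(y)=\big(p\log\ell_c-(1-p)\log\ell\big)(\ee^{g(y)}).
\]
Since $g(y+x)-g(y)\to\xi_zx$, the uniform convergence theorem for slowly varying functions \citep[Theorem 1.2.1]{bgt} gives
\[
\eps(y):=\sup\{|f(t)-f(s)|+|\phi(t)-\phi(s)|:\ y\le s\le t\le s+1\}\to0,\qquad y\to\infty .
\]
Adding up unit steps,
\begin{equation}\label{osc}
|f(t)-f(s)|+|\phi(t)-\phi(s)|\le\eps(y)(1+|t-s|),\qquad s,t\ge y.
\end{equation}

Under \eqref{model} alone, $\Prob(e_1=1\mid Z_1=z)$ need not converge. We use instead $\bar p(y)=\Prob(e_1=1\mid\log Z_1>g(y))$. With $\Lambda=-\log(1-F)$ we have $\Lambda(\ee^{g(y)})=py+\phi(y)$ and
\[
\Prob(e_1=1,Z_1>z)=\int_z^\infty(1-H)\dd\Lambda=\E[\Lambda(Z_1)-\Lambda(z);Z_1>z].
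\]
Hence
\begin{equation}\label{pbar}
\bar p(y)=p+\int_0^\infty\ee^{-x}\{\phi(y+x)-\phi(y)\}\dd x,
\end{equation}
which tends to $p$ by \eqref{osc}. Put $\bar p_k=\bar p(T_{k+1})$ and $N_k=k(p_k-\bar p_k)$. Given $T_{k+1}=y$, the top $k$ pairs are an ordered i.i.d.\ sample from the law of $(Z_1,e_1)$ given $\log Z_1>g(y)$. So $kp_k$ is conditionally binomial with parameters $k$ and $\bar p_k$. Hoeffding's inequality and a union bound give
\begin{equation}\label{hoef}
\max_{1\le k<n}|N_k|/\sqrt{k\log(2k)}=O_p(1).
\end{equation}

\subsection{The centring}
Replace each order statistic in $H_{b,k}^\K$ by the matching quantile of the distribution above $Z_{n-k,n}$, and replace $p_k$ by its conditional mean. The result is
\[
\xi_{b,k}=\LL_{b,k}^{\bar p_k}\big[g(T_{k+1}+y_{i,k})-g(T_{k+1})\big].
\]
It depends on the sample only through the threshold $Z_{n-k,n}$. The difference $\xi_{b,k}-\xi$ plays the role of the bias.

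\section{Uniform asymptotic representations}\label{s3}

Let $m_n\le k_n$ be intermediate sequences. Unless another range is given, ``uniformly'' refers to $m_n\le b\le k\le k_n$. Thus a term is uniformly $o_p(s_{b,k})$ if the maximum of its absolute ratio to $s_{b,k}$ over this range tends to zero in probability. Such a statement remains valid when $b$ and $k$ are chosen in this range from the data. We write $\Rightarrow$ for weak convergence of processes, uniformly on compact sets.

\subsection{The top order statistics}
We call $l$ dyadic if $l\in\{1,2,4,\dots\}$. For $l\le n$ define
\[
\chi_l=\max\Big\{\frac{\sqrt l\,|\Delta_{i,k}|}{(y_{i,k}\wedge1)^{1/5}}:\ l\le i<2l,\ i\le k\le n\Big\}.
\]

\begin{lemma}\label{chi}
For every $\delta>0$ and every sequence $m\ge1$ we have $1+\chi_l\le O_p(1)\max(l/m,m/l)^\delta$, uniformly over dyadic $l$.
\end{lemma}

\begin{proof}
The sum of $\max(l/m,m/l)^{-\delta}$ over dyadic $l$ is bounded in $m$, so it suffices to show $\E\chi_l\le C$. Extend $(E_j)$ to an infinite sequence. The variable $\Delta_{i,k}$ is the martingale increment $\sum_{j=i}^k(E_j-1)/j$ plus a constant between $0$ and $\sum_{j=i}^kj^{-2}$. For $k\ge4l$ we have $y_{i,k}\ge\log2$, and Doob's inequality gives the bound.

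For $k<4l$ we have $\E\Delta_{i,k}^4\le C(k+1-i)^2/l^4$. The linear interpolation $V$ of $t\mapsto\sqrt l\,\Delta_{l,lt-1}$ on $[1,4]$ therefore satisfies $\E|V(t)-V(s)|^4\le C|t-s|^2$. By Kolmogorov's criterion \citep[Theorem I.2.1]{ry}, its H\"older constant of order $1/5$ has expectation bounded in $l$. Since $y_{i,k}\ge(k+1-i)/(4l)$, the claim follows.
\end{proof}

We shall use three consequences. Taking $m=1$, for each $\gamma<1/2$,
\begin{equation}\label{Da}
|\Delta_{i,k}|\le O_p(1)\,i^{-\gamma}(y_{i,k}\wedge1)^{1/5}\qquad\text{uniformly in }i\le k\le n.
\end{equation}
With $\gamma=\alpha_0/2$ and $y_{i,k}\ge1-v_i$ this gives
\begin{equation}\label{Db}
\frac1b\sum_{i=1}^bv_i^{\alpha_0-1}\frac{|\Delta_{i,k}|}{y_{i,k}}=O_p(b^{-\alpha_0/2})\qquad\text{uniformly}.
\end{equation}
Taking $m=m_n$ and using $\max(i/m_n,m_n/i)\le b/(m_nv_i)$, we get, uniformly and for all $i\le b$,
\begin{equation}\label{Dc}
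\frac{|\Delta_{i,k}|}{y_{i,k}}\le O_p(1)\,b^{-1/2}(b/m_n)^\delta\,v_i^{-1/2-\delta}(1-v_i)^{-4/5}.
\end{equation}
Applied to $\Delta_{k+1,n}$, the bound \eqref{Da} also shows that
\begin{equation}\label{T}
T_{k+1}=\log(n/k)+O_p(k^{-1/3})\qquad\text{uniformly in }1\le k<n.
\end{equation}
Hence $\eps_k:=\eps(T_{k+1}-2)$ and $\bar p_k-p$ are uniformly $o_p(1)$. By \eqref{hoef}, so is $p_k-p$.

\begin{lemma}\label{fclt}
Let $m$ be intermediate and let $W,B$ be independent standard Brownian motions. Then
\[
m^{-1/2}\big(\Sigma_{\lfloor mt\rfloor},N_{\lfloor mt\rfloor}\big)\Rightarrow\big(W(t),\sqrt{p(1-p)}\,B(t)\big),\qquad t\ge0 .
\]
On $[0,1]$ this also holds conditionally on $T_{m+1}=y_n$, for any $y_n\to\infty$.
\end{lemma}

\begin{proof}
The conditional statement, applied to integer multiples of $m$, implies the unconditional one. So condition on $T_{m+1}=y_n$, let $U_i=\ee^{y_n-T_i}$, and put
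\begin{align*}
\mathbb U(t)&=\sum_{i=1}^m1\{U_i<t\}-mt,\\
\mathbb M(t)&=\sum_{i=1}^m(e_{n-i+1,n}-p)1\{U_i<t\}-mt\{\bar p(y_n-\log t)-p\}.
\end{align*}
These are centred sums over $m$ i.i.d.\ pairs, indexed by a bounded Vapnik--\v Cervonenkis class. After division by $\sqrt m$, such processes converge weakly as soon as their covariances converge uniformly \citep[Section 2.8.3]{vw}. Since $\sup_{y\ge y_n}|\bar p(y)-p|\to0$, the limit is a Brownian bridge together with an independent copy of $\sqrt{p(1-p)}B$. For $k\le m$,
\[
\Sigma_k=\int_0^{U_{k+1}}\mathbb U(t)\frac{\dd t}t-\mathbb U(U_{k+1}),\qquad N_k=\mathbb M(U_{k+1})-(\bar p_k-p)\mathbb U(U_{k+1}).
\]
Also $\max_k|U_{k+1}-k/m|\to_p0$, and $\E|\mathbb U(t)|\le\sqrt{mt}$ controls the integral near zero. So the pair converges, and the first limit is a functional of the bridge. It is a Brownian motion by Donsker's theorem, because $E_1,\dots,E_m$ are independent of $T_{m+1}$.
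\end{proof}

\subsection{An expansion under regular variation alone}
Assume now that
\begin{equation}\label{edge}
\K(1,\cdot)\equiv0\ \text{ on } I,\qquad\text{or}\qquad g\text{ is Lipschitz on some half-line}.
\end{equation}
In the first case $\K$ and $\partial_q\K$ are $O(u^{\alpha_0-1}(1-u))$.

\step{The effect of estimating $p$.}
Let $q=p$ or $q=\bar p_k$. We claim that, uniformly,
\begin{equation}\label{plug}
H_{b,k}^\K=\LL_{b,k}^q[g(T_i)-g(T_{k+1})]-\Big(\frac{\xi_z}{p^2}+o_p(1)\Big)(p_k-q).
\end{equation}
By the mean value theorem, the factor multiplying $p_k-q$ is
\[
\frac1b\sum_{i=1}^b\partial_q\K(v_i,q^*)\frac{g(T_i)-g(T_{k+1})}{y_{i,k}},\qquad q^*=p+o_p(1).
\]
If the ratio is replaced by $\xi_z$, this Riemann sum tends to $\xi_z\int_0^1\partial_q\K(u,p)\dd u=-\xi_z/p^2$. By \eqref{osc},
\[
\Big|\frac{g(T_i)-g(T_{k+1})}{y_{i,k}}-\xi_z\Big|\le C\frac{|\Delta_{i,k}|}{y_{i,k}}+\frac{2\eps_k}{1-v_i}.
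\]
The first term contributes $o_p(1)$ by \eqref{Db}. The second contributes $O(\eps_k)$ if $\K(1,\cdot)\equiv0$. If $g$ is Lipschitz, it may be replaced by its minimum with a constant, hence by $C(\eps_k/(1-v_i))^{1/2}$, and then contributes $O(\eps_k^{1/2})$. This proves \eqref{plug}.

\step{The effect of the slowly varying parts.}
With $r_{i,k}=f(T_i)-f(T_{k+1}+y_{i,k})$ we have the identity
\begin{equation}\label{split}
\LL_{b,k}^{\bar p_k}[g(T_i)-g(T_{k+1})]=\xi_{b,k}+\xi_z\LL_{b,k}^{\bar p_k}[\Delta_{i,k}]+\LL_{b,k}^{\bar p_k}[r_{i,k}].
\end{equation}
The function $f$ may have jumps that shrink arbitrarily slowly, so a single $r_{i,k}$ can be far larger than $\Delta_{i,k}$. The monotonicity of $g$ nevertheless forces cancellation in sums.

\begin{lemma}\label{key}
If $T_{k+1}>2$ and $\eps_k\le10^{-4}$, then for all $l\le j<2l$ with $j\le k$,
\[
\Big|\sum_{i=l}^jr_{i,k}\Big|\le C\eps_k^{1/6}\sqrt l\,(1+\chi_l),
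\]
where $C$ depends only on $\xi_z$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_k$, which we may take to be positive. By \eqref{osc} the sum is at most $\eps\sqrt l(\sqrt l+\chi_l)$ in modulus. This suffices when $\sqrt l\le\eps^{-1/2}(1+\chi_l)$. Assume the opposite, so that $l>1/\eps$ and $|\Delta_{i,k}|\le\chi_l/\sqrt l<\sqrt\eps$.

Put $x_i=i\,\ee^{-\Delta_{i,k}}$ and $\varphi(x)=f(T_{k+1}+\log((k+1)/x))$. Then $r_{i,k}=\varphi(x_i)-\varphi(i)$ and
\[
|x_i-i|\le4\sqrt l\,\chi_l\le l/4-1 .
\]
On $[l/2,3l]$ the oscillation of $\varphi$ is at most $2\eps$. Moreover $\varphi(x)-\xi_z\log x$ is non-increasing, because $g$ is non-decreasing.

Split $\{l,\dots,j\}$ into at most $M$ runs of consecutive integers, each of diameter at most $l/M$. For $i<i'$ in one run, $\Delta_{i,k}-\Delta_{i',k}=\Delta_{i,i'-1}$ and $y_{i,i'-1}\le1/M$. Therefore
\[
|(x_i-i)-(x_{i'}-i')|\le C\frac lM|\Delta_{i,k}|+Cl|\Delta_{i,i'-1}|\le C\sqrt l\,\chi_lM^{-1/5}=:\omega .
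\]
For a run $R$ let $\nu=\lfloor\min_{i\in R}(x_i-i)\rfloor$, so that $0\le x_i-(i+\nu)\le1+\omega$ on $R$. By monotonicity,
\[
\sum_{i\in R}r_{i,k}\le\sum_{i\in R}\{\varphi(i+\nu)-\varphi(i)\}+\xi_z\sum_{i\in R}\log\frac{x_i}{i+\nu}\le2\eps|\nu|+2\xi_z\frac{|R|}l(1+\omega),
\]
since the first sum on the right telescopes to at most $|\nu|$ differences. The choice $\nu=\lceil\max_{i\in R}(x_i-i)\rceil$ gives the matching lower bound. Summing over the runs,
\[
\Big|\sum_{i=l}^jr_{i,k}\Big|\le C\sqrt l\,\big\{(M\eps+M^{-1/5})(1+\chi_l)+l^{-1/2}\big\}.
\]
Take $M=\lceil\eps^{-5/6}\rceil$ and recall that $l^{-1/2}<\eps^{1/2}$.
\end{proof}

Let $J(u,q)=\K(u,q)/\log(1/u)$, and suppose first that $\K(1,\cdot)\equiv0$. Then
\[
|J|+u|\partial_uJ|\le Cu^{\alpha(q)-1}/(1+\log(1/u))\qquad\text{on }(0,1).
\]
The weight of $r_{i,k}$ in $b\LL_{b,k}^q[r_{i,k}]$ is $J(v_i,q)$ times $y_{i,b}/y_{i,k}$, and the latter factor is monotone in $i$ with values in $(0,1]$. Summation by parts on each block $l\le i<2l$ and Lemma~\ref{key} give
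\begin{equation}\label{blocks}
\big|\LL_{b,k}^q[r_{i,k}]\big|\le\frac{C\eps_k^{1/6}}{\sqrt b}\sum_{\text{dyadic }l\le b}\frac{(l/b)^{\alpha(q)-1/2}}{1+\log(b/l)}(1+\chi_l).
\end{equation}
Let $\delta>0$ be small. In the regular case, Lemma~\ref{chi} gives $1+\chi_l\le O_p(1)(b/m_n)^\delta(b/l)^\delta$, so \eqref{blocks} is $o_p(b^{-1/2}(b/m_n)^\delta)$. In the singular case we use $1+\chi_l\le O_p(1)l^\delta$ and $\log b\le(1+\log l)(1+\log(b/l))$, and find that \eqref{blocks} is $o_p(b^{-\alpha(q)}/\log b)$. Both bounds hold uniformly, also in $q\in I$.

Suppose next that $g$ is Lipschitz. For each $\eta\in(0,1/2)$, the terms with $v_i\le1-\eta$ still obey \eqref{blocks}, with $C$ depending on $\eta$. For the others we use $|r_{i,k}|\le C|\Delta_{i,k}|$ and \eqref{Dc}. They contribute at most $O_p(1)\eta^{1/5}b^{-1/2}(b/m_n)^\delta$, where the $O_p(1)$ factor does not depend on $\eta$. Letting $\eta\downarrow0$ gives the same two bounds. Together with \eqref{plug} and \eqref{split}, this proves our main result.

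\begin{theorem}\label{main}
Assume \eqref{model}, \eqref{K} and \eqref{edge}, and let $\delta>0$. Uniformly in $m_n\le b\le k\le k_n$,
\[
H_{b,k}^\K=\xi_{b,k}-\frac{\xi_z}{p^2}\frac{N_k}k(1+o_p(1))+\xi_z\LL_{b,k}^{\bar p_k}[\Delta_{i,k}]+o_p(s_{b,k}),
\]
where $s_{b,k}=b^{-1/2}(b/m_n)^\delta$ in the regular case and $s_{b,k}=b^{-\alpha(\bar p_k)}/\log b$ in the singular case.
\end{theorem}

In the regular case the limit is Gaussian. With $\widetilde\K(u)=u^{-1}\int_0^uJ(v,p)\dd v$, put
\[
\mathbb G(t)=\frac{\xi_z}t\int_0^t\widetilde\K(s/t)\dd W(s)-\frac{\xi_z\sqrt{p(1-p)}}{p^2}\frac{B(t)}t,\qquad t>0 .
\]
Its variance is $\sigma^2/t$, where $\sigma^2=\xi_z^2\{(1-p)/p^3+\int_0^1\widetilde\K^2(u)\dd u\}$.

\begin{corollary}\label{clt}
In the regular case of Theorem~\ref{main} the following hold.
\begin{enumerate}
\item[(i)] If $m$ is intermediate and $k=\lfloor mt\rfloor$, then $\sqrt m(H_k^\K-\xi_{k,k})\Rightarrow\mathbb G(t)$ on $(0,\infty)$.
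\item[(ii)] If $k$ is intermediate, $\sqrt k(H_k^\K-\xi)$ has a limit law if and only if $\sqrt k(\xi_{k,k}-\xi)$ has one. The former is then the latter convolved with $\mathcal N(0,\sigma^2)$. In particular,
\[
\sqrt k(H_k^\K-\xi)\to_d\mathcal N(\lambda,\sigma^2)\quad\Longleftrightarrow\quad\sqrt k(\xi_{k,k}-\xi)\to_p\lambda .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{Dc} and the mean value theorem, $\bar p_k$ may be replaced by $p$ in $\LL_{k,k}^{\bar p_k}[\Delta_{i,k}]$. So, for $k/m$ in a compact subset of $(0,\infty)$,
\[
H_k^\K-\xi_{k,k}=Y_k+o_p(m^{-1/2}),\qquad Y_k=\xi_z\LL_{k,k}^p[\Delta_{i,k}]-\frac{\xi_z}{p^2}\frac{N_k}k .
\]
Lemma~\ref{fclt} and summation by parts show that the part of $\sqrt m\LL_{k,k}^p[\Delta_{i,k}]$ with $\eta\le v_i\le1-\eta$ converges, jointly with $N_k/\sqrt m$, to
\[
\int_\eta^{1-\eta}J(u,p)\int_{ut}^t\frac{\dd W(s)}s\dd u .
\]
By \eqref{Dc} the remaining part is at most $O_p(1)(\eta^{\alpha_0-1/2-\delta}+\eta^{1/5})$. The same bound holds for the limit, by the H\"older continuity of $W$. Letting $\eta\downarrow0$ and exchanging the integrals, we obtain
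\begin{equation}\label{Y}
\big(m^{-1/2}\Sigma_{\lfloor mt\rfloor},\sqrt m\,Y_{\lfloor mt\rfloor}\big)\Rightarrow(W(t),\mathbb G(t)),
\end{equation}
which proves (i). For $k=m$, the convergence of the truncated sums also holds conditionally on $T_{k+1}$, and $\xi_{k,k}$ is a function of $T_{k+1}$. Hence for real $z$
\[
\E\,\ee^{\mathrm iz\sqrt k(H_k^\K-\xi)}=\ee^{-\sigma^2z^2/2}\,\E\,\ee^{\mathrm iz\sqrt k(\xi_{k,k}-\xi)}+o(1),
\]
and (ii) follows from L\'evy's continuity theorem.
\end{proof}

\subsection{The bias under a second-order condition}
Suppose that $a(x)\to0$ is positive and regularly varying with index $-\beta_z\le0$, and that for real $d,d_c$, locally uniformly in $t>0$,
\begin{equation}\label{SO}
\frac1{a(x)}\Big(\log\frac{\ell(tx)}{\ell(x)},\ \log\frac{\ell_c(tx)}{\ell_c(x)}\Big)\to(d,d_c)\int_1^tv^{-\beta_z-1}\dd v,\qquad x\to\infty .
\end{equation}
Model \eqref{HW} is covered with $a(x)=x^{-\min(\beta,\beta_c)}$. The log-gamma distributions, which violate \eqref{HW}, are covered with $a(x)=1/\log x$. Define
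\begin{gather*}
\rho=-\beta_z\xi_z,\qquad A(y)=a(\ee^{g(y)}),\qquad A_k=A(\log(n/k)),\qquad h(x)=\int_0^x\ee^{\rho v}\dd v,\\
c_1=\xi_z^2(d+d_c),\qquad c_2=\xi_z(pd_c-(1-p)d).
\end{gather*}
Then $A(y+x)/A(y)\to\ee^{\rho x}$ locally uniformly, and for each $\delta>0$
\begin{equation}\label{fSO}
\sup_{x\ge0}\ee^{-\delta x}\Big|\frac{f(y+x)-f(y)}{A(y)}-c_1h(x)\Big|\to0,\qquad y\to\infty .
\end{equation}
For bounded $x$ this is \eqref{SO} with $t=\ee^{g(y+x)-g(y)}$. For large $x$, adding up unit steps bounds the ratio by $C(1+x)\ee^{\delta x/2}$. The same statement holds for $\phi$, with $c_2$ in place of $c_1$. By \eqref{T}, $A(T_{k+1})/A_k\to_p1$ uniformly, so \eqref{pbar} gives
\begin{equation}\label{pSO}
p_k-p=\frac{N_k}k+A_k\Big(\frac{c_2}{1-\rho}+o_p(1)\Big).
\end{equation}

We now apply \eqref{plug} with $q=p$, and write
\[
\LL_{b,k}^p[g(T_i)-g(T_{k+1})]=\xi+\xi_z\vartheta_b+\xi_z\LL_{b,k}^p[\Delta_{i,k}]+\LL_{b,k}^p[f(T_i)-f(T_{k+1})].
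\]
In the last term use \eqref{fSO} with $x=y_{i,k}+\Delta_{i,k}$ and $\delta<\alpha_0$. Since $h$ is Lipschitz, \eqref{Db} allows us to replace $h(x)$ by $h(y_{i,k})$. What remains is a Riemann sum, which converges uniformly because $h(x)/x$ is bounded and uniformly continuous. As $\ee^x\le O_p(1)k/(bv_i)$, the error coming from \eqref{fSO} is at most
\begin{equation}\label{err}
o_p(A_k)\Big(\frac kb\Big)^\delta\,\frac1b\sum_{i=1}^b\frac{|\K(v_i,p)|\,v_i^{-\delta}}{y_{i,k}} .
\end{equation}
The average is bounded if $\K(1,\cdot)\equiv0$. For other kernels we assume that
\begin{equation}\label{diff}
f\text{ is eventually absolutely continuous, with }f'(y)=(c_1+o(1))A(y).
\end{equation}
Then $g$ is eventually Lipschitz, and the error in \eqref{fSO} gains a factor $x$. This replaces $1/y_{i,k}$ in \eqref{err} by $1+|\Delta_{i,k}|/y_{i,k}$, and the average is $O_p(1)$ by \eqref{Da}. In both cases, together with \eqref{pSO}, the coefficient of $A_k$ is $\mu(b/k)$, where
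\[
\mu(s)=c_1\int_0^1\K(u,p)\frac{h(-\log(su))}{-\log(su)}\dd u-\frac{\xi_zc_2}{p^2(1-\rho)} .
\]

\step{Kernels that do not vanish at one.}
Let $\K(1,p)\ne0$. We show that \eqref{HW} is then not enough. For large $y$ let
\[
g(y)=\xi_zy+\ee^{-y}+f_1(y),\qquad f_1(y)=y^{-1/2}\ee^{-y}\sin(\ee^y).
\]
Since $g'\to\xi_z$, we can extend $g$ to a strictly increasing Lipschitz function with $g(0)=0$. This defines $H$. Put $1-F=(1-H)^p$ and $1-G=(1-H)^{1-p}$. As $f_1(y)=o(\ee^{-y})$, condition \eqref{HW} holds with $\beta=\beta_c=1/\xi_z$ and $D,D_c>0$. Also $\bar p\equiv p$ and $A_k\sim k/n$.

Take $k=\lfloor n/t_n\rfloor$ with $t_n=2\pi\lceil\log n\rceil+\pi/2$. In the regular case we may instead take $k=\lfloor n^{2/3}\rfloor$. Write $T=T_{k+1}$ and $s=\ee^{-T}$, so that $s/A_k\to_p1$. For these $k$ and $b=k$, the quantities $p_k-p$, $\vartheta_k$ and the left side of \eqref{Db} are $O_p(s)$; for the second choice use \eqref{Dc}. So \eqref{plug} and the Lipschitz property give
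\[
H_k^\K-\xi=\frac1k\sum_{i=1}^kJ(v_i,p)\{f_1(T+y_{i,k})-f_1(T)\}+O_p(s).
\]
The summands with $y_{i,k}\le s$ are bounded and contribute $O(s)$. For the others, $J(u,p)=\K(1,p)/(1-u)+O(u^{\alpha_0-1})$ yields
\[
\frac1k\sum_{y_{i,k}>s}J(v_i,p)=\K(1,p)\,T+O(1).
\]
It remains to bound the average of $J(v_i,p)f_1(T+y_{i,k})$. The indices with $y_{i,k}>1$ contribute $O(s)$. On $s<y_{i,k}\le1$ the summand is bounded and has total variation $O(T)$. Up to $O(T/k)=O_p(s)$, this part therefore equals
\[
\int_s^1\K(\ee^{-y},p)\,\ee^{-y}f_1(T+y)\frac{\dd y}y=-s^2\int_s^1\frac{\K(\ee^{-y},p)\,\ee^{-3y}}{y\sqrt{T+y}}\dd\cos(\ee^{T+y}),
\]
which is $O(s)$ after an integration by parts. Altogether,
\[
H_k^\K-\xi=-\K(1,p)\,s\sqrt T\sin(\ee^T)+O_p(s).
\]
For the first choice of $k$, $\sin(\ee^T)\to_p1$ by \eqref{T}. For the second, $\ee^T-n/k$ is asymptotically standard normal, because $\ee^{-T}$ is a uniform order statistic, and so $1/\sin(\ee^T)=O_p(1)$. Since $T\to_p\infty$, both parts of the next theorem are proved.

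\begin{theorem}\label{second}
Let $\K$ satisfy \eqref{K}.
\begin{enumerate}
\item[(i)] Assume \eqref{SO}, and either $\K(1,\cdot)\equiv0$ or \eqref{diff}. For each $\delta>0$, uniformly in $m_n\le b\le k\le k_n$,
\begin{align*}
H_{b,k}^\K-\xi={}&-\frac{\xi_z}{p^2}\frac{N_k}k(1+o_p(1))+\xi_z\LL_{b,k}^p[\Delta_{i,k}]+\xi_z\vartheta_b\\
&+A_k\big\{\mu(b/k)+o_p\big((k/b)^\delta\big)\big\}.
\end{align*}
\item[(ii)] If $\K(1,p)\ne0$, there are $F,G$ satisfying \eqref{HW} with this $p$, and an intermediate $k$, such that $|H_k^\K-\xi|/A_k\to_p\infty$ although the right side in {\rm(i)}, with $b=k$, is $O_p(A_k)$. In the regular case one can have $\sqrt kA_k\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $b=k$ the second and third terms in (i) add up to the bracket in \eqref{old}, whose weights are $w_{j,k}=(kj)^{-1}\sum_{i\le j}J(v_i,p)$. Also $\mu=\mu(1)$, and $N_k/\sqrt{kp(1-p)}$ takes the place of $N$. So (i) contains \eqref{old}, read with the factor $1+o_p(1)$ that accompanies $N$ in its derivation. For a kernel satisfying \eqref{K} at every $p$, we conclude that \emph{\eqref{old} holds for all $F,G$ in \eqref{HW} if and only if $\K(1,\cdot)\equiv0$}. In particular it can fail for $\K_1$. The remainder estimate in \cite{bab21} needs $k^{-1}\sum_iJ(v_i,p)$ to be bounded, and this average grows like $\K(1,p)\log k$. Theorem~\ref{main} does apply to the counterexample.
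\end{remark}

\noindent\textbf{Examples.}
1. For $\K_0$ we have $\sigma^2=\xi^2/p$. Corollary~\ref{clt} thus decides when $\sqrt k(H_k-\xi)\to_d\mathcal N(\lambda,\xi^2/p)$, for every pair in \eqref{model} and every amount of censoring. It applies in the same generality to $\K_2$ when $p>1/2$.

\medskip\noindent
2. Consider $\K_2$ with $p<1/2$, and let $k\in[m_n,k_n]$ be possibly random. For $q=p$ or $q=\bar p_k$,
\[
k^q(\log k)\,\LL_{k,k}^q[\Delta_{i,k}]=\frac{1+o(1)}{1-q}\sum_{i=1}^ki^{q-1}(1-v_i^{1-q})\frac{\log k}{y_{i,k}}\Delta_{i,k}.
\]
We have $(1-v_i^{1-q})/y_{i,k}\le2/(1+y_{i,k})$. By \eqref{Da} the summands are therefore dominated by $O_p(1)i^{q-1-\gamma}(1+\log i)$, where $\max I<\gamma<1/2$. Hence the sum tends in law to $\Theta=\sum_{i\ge1}i^{p-1}\Delta_{i,\infty}$. Up to a constant, $\Theta$ equals $\sum_jw_j(E_j-1)$ with $w_j=j^{-1}\sum_{i\le j}i^{p-1}$. Its third cumulant is $2\sum_jw_j^3>0$, so it is not normal. Under \eqref{model} alone, Theorem~\ref{main} and \eqref{hoef} give
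\[
k^{p_k}(\log k)\big(H_k^{\K_2}-\xi_{k,k}\big)\to_d\frac{\xi_z\Theta}{1-p}.
\]
Further, $\sum_{i\le k}i^{p-1}=k^p/p+\zeta(1-p)+O(k^{p-1})$, with $\zeta$ the Riemann zeta function, and this evaluates $\vartheta_k$. If \eqref{SO} holds and $k^p(\log k)A_k\to_p\lambda$, Theorem~\ref{second} gives
\[
k^p(\log k)\Big(H_k^{\K_2}-\xi-\frac{\xi_z\zeta(1-p)}{(1-p)k^p}\Big)\to_d\frac{\xi_z\Theta}{1-p}+\lambda\mu(1).
\]
This corrects the normal limit stated for heavy censoring in the second example of \cite{bab21}. Since $\zeta(1-p)<0$, the sequence $k^p(\log k)(H_k^{\K_2}-\xi)$ in fact tends to $-\infty$.

\section{The estimators at an adaptive choice of $k$}\label{s4}

Let $L_{b,k}=1+\sum_{j=b+1}^kj^{-1}$. The rule of \cite{bab20,bab21} is based on
\[
H_{b,k}^Z=\frac1{bL_{b,k}}\sum_{i=1}^b\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}},\qquad S_k^2=\min_z\frac1k\sum_{b=1}^k(H_{b,k}^Z-z)^2 .
\]
Let $\hat k_0$ minimize $S_k^2$ over $2\le k<n$, and put $\hat k=\lfloor\hat\kappa\hat k_0\rfloor$. The factor $\hat\kappa$ in \cite{bab21} is a positive continuous function of $p_{\hat k_0}$ and of a fixed or estimated value of $\rho$. We only require $\hat\kappa\to_p\kappa\in(0,\infty)$. Those papers motivate the rule through the minimizer of $\E S_k^2$. Here we study $\hat k_0$ itself.

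Random limits of selected thresholds have been met for other rules and complete data. \cite{wager} discusses one for a smoothed block maxima estimator. \cite{djrw} derive one for the minimum distance rule under exact Pareto tails, assuming that their limit criterion has a unique minimizer. For the present rule we prove uniqueness.

Assume \eqref{SO} with $\rho<0$ and $d+d_c\ne0$. The latter condition says that the second-order term is visible in the $Z_i$, which are all that $S_k^2$ uses. Choose $k_*=k_*(n)$ with $\sqrt{k_*}A_{k_*}\to1$. By regular variation such a sequence exists, and $\log k_*/\log n\to-2\rho/(1-2\rho)$. If $\mu(1)\neq0$, the asymptotic mean squared error $\sigma^2/k+\mu(1)^2A_k^2$ is smallest at a multiple of $k_*$, so $k_*^{-1/2}$ is the optimal rate.

Summation by parts gives, for every real $z$,
\begin{equation}\label{id}
L_{b,k}(H_{b,k}^Z-z)=H_k^Z-z+\sum_{j=b}^{k-1}\frac{H_j^Z-z}{j+1}.
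\end{equation}
The computation behind Theorem~\ref{second}(i), with the kernel $\log(1/u)$, shows that
\begin{equation}\label{hill}
H_k^Z-\xi_z=\xi_z\frac{\Sigma_k}k+\frac1k\sum_{i=1}^k\{f(T_i)-f(T_{k+1})\}=\xi_z\frac{\Sigma_k}k+A_k\Big(\frac{c_1}{1-\rho}+\theta_k\Big),
\end{equation}
with $\max_{m_n\le k\le k_n}|\theta_k|=o_p(1)$. By \eqref{Da}, \eqref{T} and \eqref{fSO}, also $\max_{k\le k_n}|\theta_k|=O_p(1)$. The continuous counterparts of \eqref{hill}, \eqref{id} and $S_k^2$ are
\begin{gather*}
x(t)=\xi_z\frac{W(t)}t+\frac{c_1t^{-\rho}}{1-\rho},\qquad \TT_tx(u)=\frac{x(t)+\int_{ut}^tx(v)\dd v/v}{1+\log(1/u)},\\
\Psi(t)=\min_z\int_0^1(\TT_tx(u)-z)^2\dd u .
\end{gather*}
For any continuous function $x$ and any $z$,
\begin{equation}\label{inv}
x(ut)-z=-u\frac{\partial}{\partial u}\big\{(1+\log(1/u))(\TT_tx(u)-z)\big\}.
\end{equation}

\step{Convergence of the criterion.}
Fix $K>1$ and let $k=\lfloor k_*t\rfloor$, $b=\lfloor ku\rfloor$. By \eqref{id}, \eqref{hill} and Lemma~\ref{fclt}, $\sqrt{k_*}(H_{b,k}^Z-\xi_z)\Rightarrow\TT_tx(u)$ for $t\in[1/K,K]$ and $u\in(0,1]$. We must control the sum of $(H_{b,k}^Z-\xi_z)^2$ over $b\le\eta k_*$.

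By \eqref{id}, $H_{b,k}^Z$ is a convex combination of the $H_j^Z$. The last term of \eqref{hill} is uniformly $O_p(k_*^{-1/2})$ up to index $Kk_*$, so it contributes $O_p(\eta)$. The other term enters $H_{b,k}^Z-\xi_z$ as $\xi_zL_{b,k}^{-1}\sum_{j\le k}(E_j-1)/(j\vee b)$. By Doob's inequality and $L_{b,k}\ge\log(k/b)$, the expected maximum over $k$ of its contribution is, for small $\eta$, at most
\[
\sum_{b\le\eta k_*}\frac C{b\log^2(k_*/(Kb))}\le\frac C{\log(1/(K\eta))}.
\]
This vanishes as $\eta\downarrow0$, and the same estimate applies to $\TT_tx$. Hence $t\mapsto\TT_tx\in L^2(0,1)$ is almost surely continuous and, jointly with \eqref{Y} for $m=k_*$,
\begin{equation}\label{crit}
k_*S_{\lfloor k_*t\rfloor}^2\Rightarrow\Psi(t),\qquad t>0 .
\end{equation}

\step{Very small and very large $k$.}
We show that for every $R>0$
\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup_{n\to\infty}\Prob\big(k_*S_k^2\le R\text{ for some }2\le k<n\text{ outside }[k_*/K,Kk_*]\big)=0 .
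\end{equation}
For fixed $k\ge2$, the difference $H_{1,k}^Z-H_{k,k}^Z$ tends in law to a non-zero linear form in $E_1,\dots,E_k$. This disposes of $k<8$. For dyadic $m\ge4$ let
\[
\Gamma_m=\frac1m\sum_{b=m}^{2m-1}\sin(2\pi b/m)H_b^Z .
\]
Let $k\ge2m$, let $z$ be the minimizer in $S_k^2$, and call the left side of \eqref{id} $z_b$. Then $H_b^Z-z=(b+1)(z_b-z_{b+1})$ for $b<k$. The sines sum to zero and vanish at $b=m$ and $b=2m$. Summation by parts and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{test}
|\Gamma_m|\le\frac Cm\sum_{b=m}^{2m}|z_b|\le C\Big(1+\log\frac km\Big)\sqrt{\frac km}\,S_k\le C\frac km\,S_k .
\end{equation}

Let $m'$ be the largest dyadic number below $n/\log n$. For $m\le m'$ write $\Gamma_m=\Gamma_m^0+\Gamma_m^1$, according to the two terms on the right of \eqref{hill}. Clearly $\E|\Gamma_m^0|\le Cm^{-1/2}$. Moreover $\Gamma_m^0$ is the sum of $\xi_z\gamma_m\Sigma_m/m$ and an independent variable, where $\gamma_m=\sum_{b=m}^{2m-1}\sin(2\pi b/m)/b$. Pairing $b$ with $b+m/2$ shows that $\inf_m\gamma_m>0$. The density of $\Sigma_m$ is at most $Cm^{-1/2}$, so
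\[
\Prob(|\Gamma_m^0|\le r)\le Cr\sqrt m,\qquad r>0.
\]
Next, $\Gamma_m^1=O_p(k_*^{-1/2})$ uniformly in $m\le k_*$. Uniformly in $k_*\le m\le m'$,
\[
\frac{\Gamma_m^1}{A_m}\to_p\frac{c_1}{1-\rho}\int_1^2\sin(2\pi v)v^{-\rho}\dd v=:c_3,
\]
and $c_3\neq0$ because $v^{-\rho}$ is strictly increasing.

For $8\le k<k_*/K$ use \eqref{test} with $2m\le k<4m$. The probability that $|\Gamma_m^0|\le R'k_*^{-1/2}$ for some dyadic $m\le k_*/K$ is at most $CR'K^{-1/2}$, for any $R'$. This settles that range.

For $K\ge4$ and $Kk_*/4\le m\le m'$, Potter's bounds give $\sqrt{k_*}A_m\ge\frac12(K/4)^{-\rho/2}$ for large $n$. The sum of $\E|\Gamma_m^0|/A_m$ over these dyadic $m$ is thus at most $CK^{-1/2}$. With probability at least $1-CK^{-1/2}-o(1)$, we then have $|\Gamma_m|\ge|c_3|A_m/2$ for all of them. By \eqref{test} this settles $Kk_*<k<4m'$. For $k\ge4m'$ it gives $S_k\ge A_{m'}/(C\log n)$. This exceeds a negative power of $\log n$, whereas $k_*$ grows like a power of $n$. So \eqref{tight} is proved.

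By \eqref{crit}, \eqref{tight} and the portmanteau theorem, $\Psi(t)\to\infty$ almost surely as $t\to0$ and as $t\to\infty$. Hence $\Psi$ attains its minimum. The same two displays show that $\log(\hat k_0/k_*)$ is tight.

\step{Uniqueness of the minimizer.}
We use the link between uniqueness and differentiability of the minimal value under perturbations; see \cite{pim} for this idea. Let $\psi$ be smooth with compact support in $(0,\infty)$, and let $\Psi_\lambda$ be the criterion built from $x+\lambda\psi$. This shifts $W(t)$ by $\lambda t\psi(t)/\xi_z$, so by the Cameron--Martin theorem the laws of $x+\lambda\psi$ and $x$ are equivalent. Let $V_t$ be $\TT_tx$ minus its mean over $(0,1)$. Then $\Psi_\lambda(t)$ is quadratic in $\lambda$, with derivative $2\int_0^1V_t\,\TT_t\psi\dd u$ at zero.

The function $\lambda\mapsto\min_{[1/K,K]}\Psi_\lambda$ is locally Lipschitz, hence differentiable almost everywhere. By Fubini's theorem and the equivalence of the laws, it is almost surely differentiable at zero. It lies below $\Psi_\lambda(t)$ and touches it at $\lambda=0$ whenever $t$ minimizes $\Psi$ on $[1/K,K]$. So $\int_0^1V_t\,\TT_t\psi\dd u$ has the same value at all such $t$. Almost surely this holds for all integers $K$ and all $\psi$ in a countable family, which we choose uniformly dense among the test functions of each interval with rational endpoints.

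Suppose that $s<t$ both minimize $\Psi$, and take rationals $s<q_1<q_2<t$. If $\psi$ is supported in $(q_1,q_2)$, then $\TT_s\psi=0$, and therefore
\[
0=\int_0^1V_t\,\TT_t\psi\dd u=\int_{q_1}^{q_2}\frac{\psi(v)}v\int_0^{v/t}\frac{V_t(u)}{1+\log(1/u)}\dd u\dd v .
\]
The inner integral thus vanishes on $(q_1,q_2)$, so $V_t=0$ on $(q_1/t,q_2/t)$. By \eqref{inv}, $x$ is then constant on $(q_1,q_2)$, which has probability zero. Hence $\Psi$ has almost surely a unique minimizer $\tau$.

\step{The lower tail of $\tau$.}
Fix $\eta>0$ and a non-zero $\psi$ supported in $(\eta/2,\eta)$. For $t\le\eta/2$ we have $\Psi_\lambda(t)=\Psi(t)$. By \eqref{inv} and an integration by parts,
\[
\Big(\int_1^2\sin(2\pi v)\,x(vt/2)\dd v\Big)^2\le C\Psi_\lambda(t),\qquad t\ge2\eta .
\]
The left side does not depend on $\lambda$ and tends to infinity with $t$. So there is a random $K$ such that $\Psi_\lambda(t)>\Psi(\eta/2)$ for all $t\ge K$ and all $\lambda$. For $t\in[\eta,K]$ the function $\TT_t\psi$ is non-constant, again by \eqref{inv}. Hence $\min_{[\eta,K]}\Psi_\lambda\to\infty$ as $\lambda\to\infty$. For some $\lambda$, the minimizer of $\Psi_\lambda$ is therefore below $\eta$ with positive probability. By the equivalence of the laws, $\Prob(\tau<\eta)>0$.

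\medskip
These four steps lead to the limit law of the adaptive procedure.

\begin{theorem}\label{select}
Assume \eqref{SO} with $\rho<0$ and $d+d_c\ne0$. Then $\hat k_0/k_*\to_d\tau$, where $\tau\in(0,\infty)$ is the almost surely unique minimizer of $\Psi$, and $\Prob(\tau<\eta)>0$ for every $\eta>0$. In the regular case of Theorem~\ref{second}(i), moreover,
\[
\sqrt{k_*}\big(H_{\hat k}^\K-\xi\big)\to_d\Upsilon:=\mathbb G(\kappa\tau)+\mu(1)(\kappa\tau)^{-\rho}.
\]
The limit satisfies $\E\,\ee^{\lambda\Upsilon^2}=\infty$ for all $\lambda>0$, and so is not normal.
\end{theorem}

\begin{proof}
By Theorem~\ref{second}(i), \eqref{riem} and \eqref{Y}, we have $\sqrt{k_*}(H_{\lfloor k_*t\rfloor}^\K-\xi)\Rightarrow\mathbb G(t)+\mu(1)t^{-\rho}$, jointly with \eqref{crit}. On a compact interval, the location of the minimum is a continuous functional at continuous paths with a unique minimizer. Together with the tightness of $\log(\hat k_0/k_*)$, this gives both limits. The variable $\tau$ depends on $W$ only. Given $W$, the law of $\Upsilon$ is thus normal with variance $\xi_z^2(1-p)/(p^3\kappa\tau)$. With positive probability this variance exceeds $1/(2\lambda)$, and then $\E(\ee^{\lambda\Upsilon^2}\mid W)=\infty$.
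\end{proof}

\begin{remark}
The search for $\hat k_0$ runs over all $k$, with no cut-off, and uses no knowledge of $\rho$. A misspecified $\rho$ in $\hat\kappa$, such as the customary $\rho=-1$, changes $\kappa$ but not the rate. On the other hand, $\tau$ is not degenerate. So $\hat k$ does not estimate the optimal $k$ consistently, even if $\rho$ is known.
\end{remark}

\section{Conclusion}

The censored kernel estimators and their trimmed versions have an expansion that needs no second-order assumption and is uniform over intermediate thresholds. Second-order conditions are needed only to evaluate its centring. Kernels that vanish at one need no smoothness of the underlying distributions, while the others do. This is a theoretical argument for averaging over the amount of trimming. The selection rule based on trimming attains the optimal rate, with a limit whose tails are heavier than normal.

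Two points are left open. For $\K_1$ and $\K_2$ at exactly $p=1/2$, Theorem~\ref{second} applies as it stands, but Theorem~\ref{main} applies only after lowering $\alpha$, which costs an arbitrarily small power of $b$ in the remainder. Also, our results are asymptotic, and we have not examined how well the law in Theorem~\ref{select} describes small samples.

\end{document}
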